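# Dynamic Average Consensus on Infinite Networks: When Exact Tracking Is Compatible with Differential Privacy of Entire Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact dynamic average consensus is known to be compatible with differential privacy when adjacent reference signals must merge over time. We ask when a large network makes this requirement unnecessary. We consider an infinite, connected, bounded-degree graph whose balls of radius $R$ all have size comparable to $V(R)$. Messages are noiseless, travel one hop per iteration, and are all overheard. The reference signals are bounded and i.i.d. across agents. Their increments are at most $\gamma_k$, where $\gamma_k\downarrow0$ and $k\gamma_k$ is nondecreasing. We require pure $\epsilon$-differential privacy over the infinite horizon against replacement of one agent's entire signal. We prove that the population average can be tracked exactly in mean square, uniformly over agents, if and only if $\sum_k\gamma_k/V(c/\gamma_k)<\infty$ for every $c>0$. For almost sure tracking, the condition has an additional factor $\ln k$. We also characterize the attainable root-mean-square rates $e_k\downarrow0$ among those with $e_k/\gamma_k$ nondecreasing. One algorithm meets all three limits, and the converses allow arbitrary interaction and message size.

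## I. Introduction

In dynamic average consensus, each agent measures a time-varying signal and tries to follow the network average by talking to its neighbors [2], [3]. These messages can expose the signals. State decomposition and masking keep an eavesdropper from identifying a signal uniquely [4], [5]. Differential privacy (DP) is a stronger guarantee, but it conflicts with exactness even for constant signals [6].

Wang [1] obtained both exact tracking and a finite infinite-horizon privacy budget, using a vanishing leak and a weakening coupling. In that result, adjacent signals differ by at most a prescribed summable sequence. The transient is therefore protected, while the long-run behavior of a signal is not. Remark 1 of [1] explains the need for such a restriction: an exact algorithm reveals the limiting average, so adjacent problems must share it.

On an infinite network, changing one signal does not change the average, and this obstruction disappears. A different one takes its place. An agent can learn about recent changes only from nearby agents, and each of them has a single privacy budget that must last forever. *Which networks can track a drifting average exactly while protecting every agent's entire signal?*

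We answer this question for graphs with uniform volume growth $V$ and for bounded signals that are i.i.d. across agents, with regularly decaying drift $\gamma_k$ (Assumptions 1 and 2). Accuracy is required uniformly over agents. For every $\epsilon>0$, exact $\epsilon$-DP tracking is possible if and only if

$$\sum_{k}\frac{N_k\,\gamma_k}{V(c/\gamma_k)}<\infty\quad\text{for every }c>0,\tag{1}$$

where $N_k=1$ for mean-square convergence and $N_k=1+\ln k$ for almost sure convergence (Theorem 4). On the lattice $\mathbb Z^d$, the mean-square condition is $\sum_k\gamma_k^{d+1}<\infty$. On regular trees of degree at least three, both conditions reduce to $\gamma_k\ln k\to0$. Theorem 3 gives a necessary and sufficient test for rates that satisfy the monotonicity conditions of Definition 1. These results complement [1], which treats deterministic signals on finite networks and tolerates link noise.

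Two other lines of work are close to ours. Berthier, Bach and Gaillard [7] study gossip of static i.i.d. values on infinite graphs, without privacy, and use ball averages as a benchmark. Joseph et al. [8] and Ohrimenko, Wirth and Wu [9] study locally private tracking with a server, finitely many users and a finite horizon. To our knowledge, no condition linking network geometry to private tracking over an infinite horizon has been given in this setting.

Several of our tools come from the literature on local privacy. Our randomizer is a closed-form, infinite-horizon variant of the correlated randomized response of [9], which builds on [10]; see also [11]. Our information bound uses the product structure of transcripts, as in [12], [13], and an orthogonality argument, as in [14]. The additional step is to account for each agent's information across all distances and time scales at once.

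**Notations:** We write $\rho(i,j)$ for graph distance, $B(i,R)=\{j:\rho(i,j)\le R\}$, and $V(R)=\sup_i|B(i,R)|$ for real $R\ge0$. A *sign* is a $\pm1$-valued variable. The relative entropy between Bernoulli laws is $\mathrm{kl}(p,q)$. The constant $C$ may change from line to line. It may depend on the graph, on $\epsilon$ and on fixed parameters, but never on an agent, a time, a horizon or a signal law.

## II. Problem Formulation and Preliminaries

### A. On Dynamic Average Consensus

The following two assumptions hold throughout.

**Assumption 1.** The graph is infinite, undirected, connected and of bounded degree. There is a constant $A$ such that $|B(i,R)|\ge V(R)/A$ for all $i$ and $R$.

The ball condition holds on every vertex-transitive graph. Note that $V(R)>R$.

**Assumption 2.** The sequence $\gamma_k$ is nonincreasing and tends to zero, $k\gamma_k$ is nondecreasing, and $\gamma_1=1$. Every reference signal belongs to

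$$\mathcal S=\{r:\ r^0=0,\ |r^k|\le1,\ |r^k-r^{k-1}|\le\gamma_k\ \text{ for all }k\ge1\}.$$

In accuracy statements, the signals $r_i$ are drawn independently from an unknown law $\mu$ on $\mathcal S$.

Examples are $\gamma_k=k^{-p}$ with $0<p\le1$. The law $\mu$ may have any temporal dependence. The target is $\bar r^k=\mathbb E_\mu r_i^k$, which is the almost sure limit of the averages over growing balls.

An *algorithm* operates as follows. At iteration $k$, agent $i$ reads $r_i^k$ and receives the messages that its neighbors sent at iteration $k-1$. It then computes an estimate $x_i^k$ and new messages of any size. These are measurable functions of what it has seen and of a private seed $\omega_i$. Seeds are independent of each other and of the signals. Agents may know the graph and $\{\gamma_k\}$. By induction,

$$x_i^k\text{ depends on }r_j^t\text{ only if }\rho(i,j)\le k-t.\tag{2}$$

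**Definition 1.** An algorithm is *mean-square exact* if $\sup_i\mathbb E|x_i^k-\bar r^k|^2\to0$ for every $\mu$. It is *almost surely exact* if, for every $\mu$ and $\eta>0$,

$$\sup_i\mathbb P\Big[\sup_{k\ge n}|x_i^k-\bar r^k|>\eta\Big]\to0\quad\text{as }n\to\infty.$$

A *rate* is a nonincreasing sequence $e_k\to0$ with $e_1=1$ such that $\tau_k\triangleq e_k/\gamma_k$ is nondecreasing. An algorithm *attains* the rate if $\sup_{\mu,i}\mathbb E|x_i^k-\bar r^k|^2=O(e_k^2)$.

For a symmetric algorithm on a vertex-transitive graph, the two notions of exactness are the usual ones at a single agent. Every rate satisfies $1\le\tau_k\le1/\gamma_k\le k$.

We need two elementary lemmas. The first provides a substitute for the uniform average over agents.

**Lemma 1.** There are constants $C,\kappa\ge1$ with the following property. For every $T$ there is a probability vector $(w_i)$ on the agents such that, for all $j$ and all integers $1\le R\le T$,

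$$\sum_{i\in B(j,R)}w_i\sqrt{\frac{R+1}{\rho(i,j)+1}}\le C\,V(\kappa R)\,w_j.$$

*Proof.* Let $0\le s\le R$ be integers. Along a geodesic starting at $j$, place centers at spacing $2s+1$ up to distance $R-s$. This gives at least $(R+1)/(3s+1)$ disjoint balls of radius $s$ inside $B(j,R)$. Hence $V(s)\le3A\frac{s+1}{R+1}V(R)$. Summing over dyadic ranges of $\rho(i,j)+1$ yields

$$\sum_{i\in B(j,R)}\sqrt{\frac{R+1}{\rho(i,j)+1}}\le CV(R).$$

Since $V$ is submultiplicative on the integers, $R^{-1}\ln V(R)$ converges to its infimum $h$. We may therefore take $w_i\propto\exp(-(h+1/T)\rho(o,i))$ for a fixed agent $o$. Then $w_i\le3\exp(hR)w_j$ on $B(j,R)$.

It remains to choose $\kappa$ with $\exp(hR)V(R)\le V(\kappa R)$. If $h=0$, take $\kappa=1$. Otherwise take an integer $\kappa\ge1+h^{-1}\ln V(1)$, and use $V(R)\le V(1)^R$ and $V(\kappa R)\ge\exp(h\kappa R)$. ∎

**Lemma 2.** Let $\xi_1,\dots,\xi_n$ be independent fair signs, and let $\sigma_t\ge0$ satisfy $\sum_t\sigma_t^2\le1$. Then

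$$\mathbb E\Big[\xi_s\sin\Big(\sum_t\sigma_t\xi_t\Big)\Big]=\tan\sigma_s\prod_t\cos\sigma_t\ge\frac{\sigma_s}2.$$

*Proof.* Write the sine as the imaginary part of an exponential and use independence. For the inequality, note that $\prod_t\cos\sigma_t\ge1-\frac12\sum_t\sigma_t^2\ge\frac12$. ∎

### B. On Differential Privacy

The adversary's observation $\mathcal O$ consists of all messages on all links at all times.

**Definition 2.** Two assignments of signals in $\mathcal S$ to the agents are *adjacent* if they differ at only one agent. An algorithm is *$\epsilon$-DP* if $\mathbb P[\mathcal O\in E]\le\exp(\epsilon)\,\mathbb P'[\mathcal O\in E]$ for every measurable $E$, whenever $\mathbb P$ and $\mathbb P'$ correspond to adjacent assignments.

**Remark 1.** This is the adjacency of [1] without its third condition. The two signals may stay far apart forever. Privacy is a worst-case requirement and does not involve $\mu$.

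## III. Differentially Private Tracking on an Infinite Network

Following [1], we drive the algorithm by a leaky increment of the reference signal:

$$u_i^k=r_i^k-(1-\alpha_k)r_i^{k-1},\qquad1-\alpha_k=(1-1/k)^2\exp(-\gamma_k).$$

Since $\alpha_k\le2/k+\gamma_k\le3\gamma_k$, we have $|u_i^k|\le4\gamma_k$. Moreover,

$$r_i^k=\sum_{t=1}^ka_{k,t}u_i^t,\qquad a_{k,t}\triangleq\prod_{s=t+1}^k(1-\alpha_s)\le\Big(\frac tk\Big)^2\exp(-(k-t)\gamma_k).\tag{3}$$

Each agent releases one bit per iteration, weakly correlated with $u_i^k$. The estimate discards the newest bits, which are available from too few agents. It averages every older bit over the largest ball from which bits of that age have arrived.

---

**Algorithm 1: Private tracking by delayed ball averages**

Parameters: $\sigma_k>0$ with $\sum_k\sigma_k^2\le1$, and lags $\ell_k\ge1$. Set $b=\tanh(\epsilon/2)$, $\Pi_k=\prod_{t>k}\cos\sigma_t$ and $\chi_k=b\,\Pi_0\tan\sigma_k$. Each agent starts with a private phase $\phi_i^0=0$.

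**For** $k=1,2,\dots$, agent $i$ does the following.

a) Draw a sign $s_i^k$ with mean $u_i^k/(4\gamma_k)$.

b) Using separate randomness, draw $\zeta_i^k=\pm1$ with probabilities

$$\frac{1+b\,\Pi_k\sin(\phi_i^{k-1}\pm\sigma_k)}{2(1+b\,\Pi_{k-1}\sin\phi_i^{k-1})},$$

and set $\phi_i^k=\phi_i^{k-1}+\sigma_k\zeta_i^k$.

c) Send $y_i^k=s_i^k\zeta_i^k$ to all neighbors, labeled by $(i,k)$. Forward all newly received labeled bits.

d) Compute

$$x_i^k=\sum_{1\le t\le k-\ell_k}\frac{4\gamma_t\,a_{k,t}}{\chi_t\,|B(i,k-t)|}\sum_{j\in B(i,k-t)}y_j^t.$$

---

The probabilities in step b) sum to one because $\Pi_{k-1}=\Pi_k\cos\sigma_k$. Also $\chi_k\ge b\sigma_k/2$, because $\Pi_0\ge1/2$.

**Lemma 3.** For every $r_i\in\mathcal S$, each value of $(y_i^1,\dots,y_i^k)$ has probability between $(1-b)2^{-k}$ and $(1+b)2^{-k}$. Moreover, $\mathbb E[y_i^k\mid r_i]=\chi_ku_i^k/(4\gamma_k)$.

*Proof.* The probabilities in step b) telescope. The joint law of $(\zeta_i^1,\dots,\zeta_i^k)$ is therefore

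$$2^{-k}\Big(1+b\,\Pi_k\sin\Big(\sum_{t\le k}\sigma_t\zeta_i^t\Big)\Big).$$

Multiplication by the signs $s_i^t$, which are independent of the $\zeta_i^t$, preserves the two bounds. Lemma 2 gives $\mathbb E\zeta_i^k=\chi_k$, which proves the second claim. ∎

## IV. Convergence Analysis

For a rate $\{e_k\}$ and a number $K\ge1$, define

$$H_k=\int_{\tau_k}^{2/\gamma_k}\frac{dR}{V(KR)}.$$

**Theorem 1.** Let $N_k\equiv1$ or $N_k=1+\ln k$, and suppose that $S\triangleq\sum_kN_kH_k/\tau_k^2<\infty$. Under Assumptions 1 and 2, Algorithm 1 with

$$\sigma_k^2=\frac{N_kH_k}{S\tau_k^2},\qquad\ell_k=K\tau_k+1$$

attains the rate $\{e_k\}$. If $N_k=1+\ln k$, then also $\mathbb P[|x_i^k-\bar r^k|>Ce_k]\le2k^{-2}$ for all $i$, $k$ and $\mu$, so the algorithm is almost surely exact.

*Proof.* By Lemma 3, the bias consists of the expectations of the terms of (3) omitted in step d). There are at most $3K\tau_k$ such terms. Each is at most $4\gamma_t(t/k)^2\le4\gamma_k$ in absolute value. Thus

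$$|\mathbb Ex_i^k-\bar r^k|\le12Ke_k.$$

Next, let $X=\sum_tc_ty_j^t$ be the contribution of one agent to $x_i^k$, and let $X'$ be an independent copy. By Lemma 3, their bits have joint density at most $4$ with respect to fair signs. Jensen's inequality and symmetry give

$$\mathbb E\exp(\lambda(X-\mathbb EX))\le1+\mathbb E[\cosh(\lambda(X-X'))-1]\le1+4\big(\exp(\lambda^2\|c\|^2)-1\big)\le\exp(4\lambda^2\|c\|^2).$$

Since agents are independent,

$$\mathbb E\exp(\lambda(x_i^k-\mathbb Ex_i^k))\le\exp(4\lambda^2v_k),\qquad v_k\triangleq\sum_{t\le k-\ell_k}\frac{16A\gamma_t^2a_{k,t}^2}{\chi_t^2V(k-t)}.\tag{4}$$

We now bound $v_k$. For $t\le k$ we have $e_t\le(k/t)e_k$ and $N_k\le(k/t)N_t$. Because the integrand of $H_k$ is nonincreasing, we also have

$$H_k\le\int_{\tau_t}^{2/\gamma_k}\frac{dR}{V(KR)}\le\frac{2/\gamma_k-\tau_t}{2/\gamma_t-\tau_t}H_t\le\frac{2k}tH_t.$$

Consequently,

$$\frac{\gamma_t^2}{\chi_t^2}\le\frac{4S}{b^2}\frac{e_t^2}{N_tH_t}\le C\Big(\frac kt\Big)^4\frac{e_k^2}{N_kH_k}.$$

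Using (3) and comparing the sum with an integral, we obtain

$$v_k\le\frac{Ce_k^2}{N_kH_k}\int_{K\tau_k}^\infty\frac{\exp(-2R\gamma_k)}{V(R)}\,dR\le\frac{Ce_k^2}{N_kH_k}\Big(H_k+\frac1{\gamma_kV(2K/\gamma_k)}\Big).$$

The last fraction in parentheses is at most $H_k$, since $\tau_k\le1/\gamma_k$. Hence $v_k\le Ce_k^2/N_k$.

By (4), the variance of $x_i^k$ is at most $8v_k$, and $\mathbb P[|x_i^k-\mathbb Ex_i^k|>\eta]\le2\exp(-\eta^2/(16v_k))$. Together with the bias bound, these prove both estimates. A union bound over $k\ge n$ gives almost sure exactness. ∎

**Remark 2.** Forwarding every bit can be avoided with precomputed trees. For each $m\ge0$, choose a maximal set of centers at mutual distances greater than $2^{m+1}$. Assign each agent to its nearest center, breaking ties in a fixed order. Each cell contains a ball of radius $2^m$ and has a spanning tree of depth at most $2^{m+1}$. A cell average therefore takes $2^{m+2}$ iterations and one scalar per tree link in each direction.

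Put $t_m=2^{m+2}(\lfloor k/2^{m+2}\rfloor-1)$, and note that $t_m$ determines $t_{m+1}$. At time $t_m$, the level-$m$ cells start averaging the numbers

$$\sum_{t_{m+1}<t\le t_m}4\gamma_ta_{t_m,t}\,y_j^t/\chi_t,$$

with nonpositive times omitted. At time $k$, each agent adds these averages with weights $a_{k,t_m}$, over the levels with $2^{m+2}\ge16K\tau_k+1$.

A retained bit of age $R$ is then averaged over at least $V(R/16)/A$ agents, so the proof of Theorem 1 applies with different constants. Up to time $k$, each link carries at most $\sum_mk/2^{m+2}=k/2$ scalars in each direction.

## V. Differential-Privacy Analysis

We first verify that Algorithm 1 is private, and then show that no private algorithm does better.

**Theorem 2.** Algorithm 1 is $\epsilon$-DP over the infinite horizon.

*Proof.* By Lemma 3, replacing $r_i$ changes the probability of each finite prefix of $(y_i^k)_k$ by a factor of at most $(1+b)/(1-b)=\exp(\epsilon)$. The monotone class theorem extends this bound to all events of the infinite sequence. The other agents' bits are independent of this sequence, and their law is unchanged. All messages are functions of the released bits. ∎

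For the converses, fix an arbitrary $\epsilon$-DP algorithm and a horizon $T$. Let $Y$ denote all messages up to time $T$. Suppose that each $r_j$ is a fixed function of a label $\xi_j$, and that under $\mathbb P$ the labels are i.i.d. with a positive law $\pi$ on a finite set.

**Lemma 4.**

1) If the functions $g_1,g_2,\dots$ are orthogonal in $L^2(\pi)$ with norms at most one, then $\sum_m\mathbb E[g_m(\xi_j)\mid Y]^2\le\exp(\epsilon)$ almost surely, for every $j$.

2) Let $\psi_j$ have $\pi$-mean zero and satisfy $|\psi_j|\le1/2$, with $\psi_j=0$ for all but finitely many $j$. Under $\mathbb P'$, let the labels be independent with laws $(1+\psi_j)\pi$. Then every event $E$ determined by $x_i^1,\dots,x_i^T$ satisfies

$$\mathrm{kl}(\mathbb P[E],\mathbb P'[E])\le\frac14+\sum_j\mathbb E\big[\mathbb E[\psi_j(\xi_j)\mid Y]^2\big].$$

*Proof.* Integrate Definition 2 over the other agents' labels and apply Bayes' rule. This shows that the posterior of $\xi_j$ given $Y$ has a $\pi$-density bounded by $\exp(\epsilon)$. Its squared $L^2(\pi)$ norm is then at most $\exp(\epsilon)$, and Bessel's inequality proves 1).

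The pairs $X_j=(\xi_j,\omega_j)$ are independent given $Y$. This follows by induction on the iterations. Given the earlier messages, each new message is a function of its sender's pair alone, so conditioning on the new messages conditions each factor of a product law separately.

The event $E$ is determined by $(Y,X_i)$. By conditional independence, the likelihood ratio of $\mathbb P'$ to $\mathbb P$ on $(Y,X_i)$ is

$$(1+\psi_i(\xi_i))\prod_{j\ne i}\big(1+\mathbb E[\psi_j(\xi_j)\mid Y]\big).$$

Apply $-\ln(1+x)\le-x+x^2$, valid for $|x|\le1/2$, to each factor and take expectations under $\mathbb P$. The linear terms vanish, and the first factor contributes at most $1/4$. The data-processing inequality proves 2). ∎

From $\mathrm{kl}(\frac34,\frac14)=\frac12\ln3$ and $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$, we have

$$\mathrm{kl}(p,q)\ge\max\Big\{\frac12,\ \frac14\ln\frac1q\Big\}\quad\text{if }p\ge\frac34,\ q\le\frac14.\tag{5}$$

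Both converses use signals generated from inputs $z^t\in[-1,1]$ by

$$r^t=(1-\gamma_t/2)r^{t-1}+\gamma_tz^t/2,\qquad r^0=0.\tag{6}$$

These signals lie in $\mathcal S$. They satisfy $r^k=\sum_{t\le k}\lambda_{k,t}z^t$, where $\lambda_{k,t}=\frac{\gamma_t}2\prod_{s=t+1}^k(1-\gamma_s/2)$.

**Theorem 3.** Under Assumptions 1 and 2, for any $\epsilon>0$, a rate $\{e_k\}$ is attained by some $\epsilon$-DP algorithm if and only if, for some $K\ge1$,

$$\sum_k\Big(\frac{\gamma_k}{e_k}\Big)^2\int_{e_k/\gamma_k}^{2/\gamma_k}\frac{dR}{V(KR)}<\infty.\tag{7}$$

*Proof.* Sufficiency follows from Theorems 1 and 2. For necessity, suppose that $\mathbb E|x_i^k-\bar r^k|^2\le D^2e_k^2$ for all $\mu$, all $i$ and all large $k$, where $D\ge1$. Put $L=320D$.

*Step 1: a population that fluctuates on all time scales.* Let $n$ range over the powers of two. For each $n$, choose powers of two

$$R_0\in[L\tau_n,\,2L\tau_n),\qquad R_1\in\Big(\frac1{4\gamma_n},\frac1{2\gamma_n}\Big].$$

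Since $e_n\to0$, there is an $n_0$ beyond which the error bound holds and $R_0\le R_1\le n/2$. Below, $R$ ranges over the powers of two in $[R_0,R_1]$. Suppressing the dependence on $n$, define

$$\mathcal H_n=\sum_R\frac R{V(2\kappa R)},\qquad\beta_R=\sqrt{\frac R{\mathcal H_nV(2\kappa R)}},\qquad\theta_R=\frac{R_0\beta_R}{4R}.$$

Then $\sum_R\beta_R^2=1$ and $\sum_R\theta_R\le1/2$.

Fix a horizon $T$. For each $n\in[n_0,T/2]$ and each $R$, partition the block $(n,2n]$ into intervals of $R$ consecutive times. A label consists of one independent fair sign $\xi_I$ for each of these intervals $I$. In (6), take

$$z^t=\sin\Big(\sum_{I\ni t}\beta_{|I|}\xi_I\Big),$$

and call the resulting signal law $\mu_0$. Under $\mu_0$, set $M_{j,I}=\mathbb E[\xi_{j,I}\mid Y]$ and $F_I=\sum_jw_j\mathbb EM_{j,I}^2$, with $w$ from Lemma 1. Lemma 4 gives

$$\sum_IF_I\le\exp(\epsilon).\tag{8}$$

*Step 2: a change that every agent must detect.* Fix a block and a time $k\in(3n/2,2n]$. Let $I(R,k)$ be the last interval of length $R$ in the block that ends no later than $k$. Each of its times $t$ satisfies $0\le k-t<2R\le1/\gamma_n$. Hence $\lambda_{k,t}\ge\gamma_t/4\ge\gamma_n/8$.

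Let $\mu_k$ be the signal law obtained by giving the labels the density $1+\sum_R\theta_R\xi_{I(R,k)}$. Under $\mu_0$, we have $\mathbb E[\xi_Iz^t]=0$ for $t\notin I$. For $t\in I$, Lemma 2 gives $\mathbb E[\xi_Iz^t]\ge\beta_{|I|}/2$. Passing from $\mu_0$ to $\mu_k$ therefore raises $\bar r^k$ by at least

$$\sum_R\theta_R\,R\,\frac{\gamma_n}8\,\frac{\beta_R}2=\frac{\gamma_nR_0}{64}\ge5De_k.$$

Consider the event that $x_i^k$ is within $2De_k$ of the target under $\mu_0$. By Chebyshev's inequality, it has probability at least $3/4$ under $\mu_0$ and at most $1/4$ under $\mu_k$.

*Step 3: the information that detection requires.* By (2), $x_i^k$ does not depend on $\xi_{j,I(R,k)}$ when $\rho(i,j)>2R$. Its law under $\mu_k$ is thus unchanged if agent $j$'s label instead has density $1+\psi_j$, where

$$\psi_j=\sum_{R:\,2R\ge\rho(i,j)}\theta_R\xi_{I(R,k)}.$$

Only finitely many $\psi_j$ are nonzero. Lemma 4 and (5) give

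$$\frac14\le\sum_j\mathbb E\Big(\sum_{R:\,2R\ge\rho(i,j)}\theta_RM_{j,I(R,k)}\Big)^2\le C\sum_R\theta_R^2\sum_{j\in B(i,2R)}\sqrt{\frac R{\rho(i,j)+1}}\;\mathbb EM_{j,I(R,k)}^2.$$

The second inequality is Cauchy–Schwarz, together with $\sum_{R:\,2R\ge\rho}R^{-1/2}\le C(\rho+1)^{-1/2}$. Multiply by $w_i$, sum over $i$, and apply Lemma 1 to obtain

$$1\le C\sum_R\theta_R^2V(2\kappa R)F_{I(R,k)}\le\frac{CR_0^2}{\mathcal H_n}\sum_R\frac{F_{I(R,k)}}R.$$

Now sum over the $n/2$ values of $k$. An interval of length $R$ occurs for at most $R$ of them, so

$$\frac{n\mathcal H_n}{\tau_n^2}\le C\sum_{I\subset(n,2n]}F_I.$$

The constant does not depend on $T$. By (8), $\sum_{n\ge n_0}n\mathcal H_n/\tau_n^2<\infty$.

*Step 4: comparison with (7).* Put $K=4\kappa L$ and $s=R_0/\tau_n\in[L,2L)$. For $n<k\le2n$,

$$\mathcal H_n\ge\int_{R_0}^{2R_1}\frac{dv}{V(2\kappa v)}\ge s\int_{\tau_n}^{2R_1/s}\frac{dv}{V(Kv)}\ge\frac1{16}\int_{\tau_n}^{4/\gamma_n}\frac{dv}{V(Kv)}\ge\frac{H_k}{16}.$$

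The third inequality holds because the integrand is nonincreasing and $2R_1/s-\tau_n\ge1/(4s\gamma_n)$. Since $\tau_k\ge\tau_n$, the block $(n,2n]$ contributes at most $16n\mathcal H_n/\tau_n^2$ to (7). Hence (7) holds. ∎

**Theorem 4.** Under Assumptions 1 and 2, the following hold for any $\epsilon>0$.

1) A mean-square exact $\epsilon$-DP algorithm exists if and only if (1) holds with $N_k=1$.

2) An almost surely exact $\epsilon$-DP algorithm exists if and only if (1) holds with $N_k=1+\ln k$.

*Proof.* **Sufficiency.** Using (1), choose $1=k_1<k_2<\cdots$ such that, for $m\ge2$,

$$\sum_{k\ge k_m}\frac{N_k\gamma_k}{V(1/(m\gamma_k))}\le2^{-m}.$$

Set $\tilde e_k=1/m$ on $[k_m,k_{m+1})$, and let $e_k=\gamma_k\max_{t\le k}\tilde e_t/\gamma_t\ge\tilde e_k$. Then

$$e_{k+1}=\max\{e_k\gamma_{k+1}/\gamma_k,\ \tilde e_{k+1}\}\le e_k,$$

and $e_k\le\max\{\gamma_k/\gamma_{k_m},1/m\}$ for every $m$. So $\{e_k\}$ is a rate. With $K=1$ and $k\in[k_m,k_{m+1})$,

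$$\frac{H_k}{\tau_k^2}\le\frac{2\gamma_k}{e_k^2V(e_k/\gamma_k)}\le\frac{2m^2\gamma_k}{V(1/(m\gamma_k))}.$$

Thus $\sum_kN_kH_k/\tau_k^2<\infty$, and Theorems 1 and 2 apply.

**Necessity.** Fix $c\in(0,1]$ and a time $t_0$ with $\gamma_{t_0}\le c$. Define

$$T_m=\lceil c/\gamma_{t_{m-1}}\rceil,\qquad t_m=t_{m-1}+T_m,\qquad I_m=(t_{m-1},t_m].$$

The lengths $T_m$ are nondecreasing, and $T_m\le t_{m-1}$. Assumption 2 then gives

$$\frac c2\le\sum_{k\in I_m}\gamma_k\le2c,\qquad T_m\le\frac{2c}{\gamma_k}\ \text{ for }k\in I_m.\tag{9}$$

Let $\vartheta=(\vartheta_1,\vartheta_2,\dots)$ be independent fair signs. Given $\vartheta$, define $\mu_\vartheta$ by (6) with $z^t=0$ for $t\le t_0$ and $z^t=\xi_m$ on $I_m$. Here the $\xi_m$ are independent signs with means $\vartheta_m/5$. Then

$$\bar r^{t_m}-(1-\delta_m)\bar r^{t_{m-1}}=\frac{\delta_m\vartheta_m}5,\qquad\delta_m\triangleq1-\prod_{t\in I_m}(1-\gamma_t/2)\ge1-\exp(-c/4).$$

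Let agent $i$ guess $\vartheta_m$ by the sign of $x_i^{t_m}-(1-\delta_m)x_i^{t_{m-1}}$, counting zero as positive. The guess is correct whenever both tracking errors are below $(1-\exp(-c/4))/10$.

For $m\ge m_0$, define an event $E_{i,m}(\vartheta)$ as follows. In case 1), agent $i$'s guess at index $m$ equals $\vartheta_m$. In case 2), its guesses at all indices $m_0,\dots,m$ agree with $\vartheta$. By exactness and dominated convergence over $\vartheta$, we can choose $m_0$ so that

$$p_{i,m}\triangleq\mathbb E_\vartheta\,\mathbb P_\vartheta[E_{i,m}(\vartheta)]\ge\frac34\quad\text{for all }i\text{ and all }m\ge m_0.$$

Let $\vartheta^{(m)}$ be $\vartheta$ with its $m$th sign reversed, and put

$$q_{i,m}=\mathbb E_\vartheta\,\mathbb P_{\vartheta^{(m)}}[E_{i,m}(\vartheta)].$$

Reversing a sign preserves the law of $\vartheta$. In case 1), $q_{i,m}$ is therefore the probability of a wrong guess at $m$. In case 2), it is the probability that the first wrong guess from $m_0$ onward occurs at $m$. So $q_{i,m}\le1/4$ in both cases, and $\sum_mq_{i,m}\le1$ in case 2).

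Fix a horizon $T=t_J$, so that only $\xi_1,\dots,\xi_J$ matter. Reversing $\vartheta_m$ multiplies the label law by $1+g_m$, where

$$g_m=\frac{1-\vartheta_m\xi_m/5}{1+\vartheta_m\xi_m/5}-1\in\Big\{-\frac13,\frac12\Big\}.$$

Given $\vartheta$, these functions are centered and independent, hence orthogonal. Let $f_{j,m}$ be the second moment of $\mathbb E[g_m(\xi_j)\mid Y]$ under $\mathbb P_\vartheta$, averaged over $\vartheta$. Put $F_m=\sum_jw_jf_{j,m}$. Lemma 4 gives $\sum_{m\le J}F_m\le\exp(\epsilon)$.

By (2), the reversal affects agent $i$'s estimates up to time $t_m$ only through agents in $B(i,T_m)$. Apply Lemma 4 with $\psi_j=g_m$ on this ball and $\psi_j=0$ elsewhere. Averaging over $\vartheta$ and using the joint convexity of $\mathrm{kl}$ gives

$$\mathrm{kl}(p_{i,m},q_{i,m})\le\frac14+\sum_{j\in B(i,T_m)}f_{j,m}.$$

By (5), the left side is at least $1/2$, so it is at most twice the sum on the right. Write $U_m=V(\kappa T_m)$. Lemma 1 and (5) now yield

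$$\sum_iw_i\max\Big\{\frac12,\ \frac14\ln\frac1{q_{i,m}}\Big\}\le C\,U_mF_m,\qquad m_0\le m\le J.\tag{10}$$

In particular, $1/U_m\le CF_m$. Since $J$ is arbitrary, $\sum_m1/U_m<\infty$ in both cases.

In case 2), combine (10) with the inequality $\ln U_m\le\ln(1/q_{i,m})+q_{i,m}U_m$. This gives

$$\sum_{m=m_0}^J\frac{\ln U_m}{U_m}\le C\sum_{m\le J}F_m+\sum_iw_i\sum_{m\ge m_0}q_{i,m}\le C\exp(\epsilon)+1.$$

Because $1/U_m$ is nonincreasing and summable, $m\le CU_m$. Also $T_m\le U_m$, so $t_m\le t_0+mT_m\le CU_m^2$. Hence $1+\ln t_m\le C\ln U_m$.

In both cases we have shown that $\sum_mN_{t_m}/U_m<\infty$. By (9),

$$\sum_{k>t_0}\frac{N_k\gamma_k}{V(2\kappa c/\gamma_k)}\le2c\sum_m\frac{N_{t_m}}{U_m}<\infty.$$

Since $c$ can be arbitrarily small, (1) follows. ∎

**Remark 3.** The mean-square threshold is caused entirely by privacy. Without privacy, agent $i$ can average $r_j^{k-R}$ over $B(i,R)$ with $R=\lfloor\gamma_k^{-1/2}\rfloor$. The bias is $O(R\gamma_k)$ and the variance is at most $1/R$, so this is always mean-square exact. Any finite $\epsilon$, however large, imposes the full condition (1).

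## VI. Examples

Theorems 3 and 4 give the following necessary and sufficient conditions, where $\tau_k=e_k/\gamma_k$.

| Network | Mean-square exactness | Almost sure exactness | Rate $\{e_k\}$ attainable |
|---|---|---|---|
| Line $\mathbb Z$ | $\sum\gamma_k^2<\infty$ | $\sum\gamma_k^2\ln k<\infty$ | $\sum\tau_k^{-2}\ln(2/e_k)<\infty$ |
| Lattice $\mathbb Z^d$, $d\ge2$ | $\sum\gamma_k^{d+1}<\infty$ | $\sum\gamma_k^{d+1}\ln k<\infty$ | $\sum\tau_k^{-(d+1)}<\infty$ |
| Exponential growth | $\gamma_k\ln k\to0$ | $\gamma_k\ln k\to0$ | $\liminf\tau_k/\ln k>0$ |

The first two rows follow by substituting $V(R)\asymp(1+R)^d$. In the last row, $\ln V(R)\asymp R$ for $R\ge1$, and sufficiency also follows by substitution. For necessity, use the fact that a nonincreasing summable sequence is $o(1/k)$. Apply it to $\gamma_k/V(c/\gamma_k)$ and to $1/(\tau_kV(2K\tau_k))$, which is at most $H_k/\tau_k^2$.

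Take $\gamma_k=k^{-p}$ with $0<p\le1$. On $\mathbb Z^d$, exact private tracking is possible precisely when $p>1/(d+1)$. In that range, a root-mean-square error of order

$$k^{-p}\,(k\ln^sk)^{1/(d+1)}$$

is attainable precisely when $s>1$ if $d\ge2$, and precisely when $s>2$ if $d=1$. The line loses an additional logarithm because all dyadic scales contribute equally to the integral in (7). On a regular tree of degree at least three, every $p\in(0,1]$ is feasible, and the best attainable rate is of order $k^{-p}\ln k$.

Finally, take $\gamma_k\asymp(k\ln^2k)^{-1/(d+1)}$ on $\mathbb Z^d$. Then Algorithm 1 can be made mean-square exact for every $\epsilon>0$, while no algorithm with a finite $\epsilon$ is almost surely exact.

## VII. Conclusions

On infinite networks with uniform volume growth and i.i.d. signals of regularly decaying drift, exact tracking can coexist with pure differential privacy of each agent's entire signal. Whether it does is decided by a series that compares the drift with the size of the ball reachable before the signal moves appreciably. A related series decides the attainable mean-square rates. The converses use accuracy that is uniform over agents and the absence of shared secrets. We have not determined the optimal almost sure rates, the optimal dependence of the constants on $\epsilon$, or the effect of link noise.
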